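# Top-Two Packing: Minimax Rates for Accuracy-Preserving Calibration with a Shared Isotonic Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much data is needed to learn the accuracy-preserving calibration maps of Zhang, Kailkhura and Han (2020), which apply one increasing function to all $L$ class probabilities and then normalize. Under squared loss, the answer is given by an explicit functional $\Phi_n$ of the joint law of the two largest predicted probabilities. Whenever the largest probability is atomless and almost surely untied, the minimax excess risk from $n$ samples lies between $c(\log L)^{-1/3}\Phi_n$ and $C(\log L)^{2/3}\Phi_n$. The constants are universal, and neither exponent can be improved. The lower bound holds even when the family contains the true calibration function, and for injective calibrators it bounds the squared expected calibration error. The upper bound needs no distributional assumption and is attained by an ensemble of two maps. On one three-class example, no method that returns a single map attains it. For $L\ge3$ and any bounded prediction density that is positive and continuous inside the simplex, the minimax rate is $n^{-1/2}$, slower than the isotonic rate $n^{-2/3}$. For general densities it can be arbitrarily slow.

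## 1. Introduction

When a classifier informs a costly decision, its probabilities matter as much as its predicted label. Neural networks often report unreliable probabilities, so it is common to correct them on held-out data. Temperature scaling (Guo et al., 2017) and isotonic regression (Zadrozny & Elkan, 2002) are the standard tools.

Zhang et al. (2020) asked that such a correction preserve accuracy, need little data, and be expressive. Their *Mix-n-Match* methods start from the maps $T_g(z)\propto(g(z_1),\dots,g(z_L))$ with $g$ increasing. These maps preserve accuracy by construction. The case for their data-efficiency rests on experiments, and on the observation that all $nL$ entries of the calibration set can be pooled to fit the one function $g$. Arad & Rosset (2025) fit the same family by maximum likelihood, and Ganea et al. (2019) used it as an output layer. We know of no minimax analysis of this family with three or more classes.

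A natural guess is the rate $n^{-2/3}$ of one-dimensional isotonic regression (C.-H. Zhang, 2002). That rate governs binary calibration, and Li & Yang (2026) determine sharply how it changes when many binary problems are pooled. After normalization, however, only ratios of values of $g$ are visible, and $\log g$ has no bounded range. The closest results therefore come from pairwise comparisons. Shah et al. (2016) treat Bradley–Terry models with bounded scores. Shah et al. (2017) and Chatterjee & Mukherjee (2019) treat monotone comparison matrices, observed fully or with entries missing at random. Those classes behave like bivariate isotonic regression, whose rate on a square grid of $n$ points is $n^{-1/2}$ up to logarithms (Chatterjee et al., 2018). None of these results covers a general distribution of multi-class predictions.

Our contributions, all for squared loss, are as follows.

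1. We prove a lower bound for each prediction distribution whose top probability is atomless and untied. It depends only on $L$ and the law of the top two probabilities.
2. We match it, for fixed $L$ and with no logarithm in $n$, by a tuning-free ensemble of two maps. Under misspecification, one map is not always enough.
3. We show that the rate $n^{-2/3}$ fails from three classes on. It becomes $n^{-1/2}$ for bounded, positive, continuous densities, and there is no distribution-free rate.
4. We show that, relative to $\Phi_n$, the number of classes helps by at most $(\log L)^{1/3}$ and hurts by at most $(\log L)^{2/3}$. Both extremes occur.

## 2. Definitions and Criteria

Let $Z$ be a classifier's prediction, with law $P$ on the simplex $\Delta^L$, $L\ge2$. Let $Y$ be the one-hot label and $\pi(z)=\mathbb E[Y\mid Z=z]$ the canonical calibration function. We observe $n$ independent copies of $(Z,Y)$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\lambda=\log_2L$. The letters $c,C$ denote positive universal constants that may change between lines.

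### 2.1. Calibration Maps

**Definition 2.1** (Zhang et al., 2020). The family $\mathcal F$ consists of the maps
$$T_g(z)=\frac{(g(z_1),\dots,g(z_L))}{\sum_l g(z_l)},\qquad g:[0,1]\to[0,\infty)\text{ strictly increasing}.$$

The risk of a map is $R(T)=\mathbb E\|T(Z)-Y\|^2$. Its squared calibration error is $\mathrm{ECE}^2(T)=\mathbb E\|T(Z)-\mathbb E[Y\mid T(Z)]\|^2$. The next statement is a slight extension of the calibration-gain identity of Zhang et al. (2020).

**Proposition 2.2.** *Every injective Borel map $T$ satisfies $\mathrm{ECE}^2(T)=R(T)-R(\pi)$. Every composition of convex combinations of members of $\mathcal F$ is injective and preserves the order of the classes.*

*Proof.* See Appendix A.

### 2.2. Measuring Data-Efficiency

We use a well-specified and an agnostic minimax risk:
$$\mathcal M_n(P)=\inf_{\hat T}\sup_{\pi\in\mathcal F}\big[\mathbb ER(\hat T)-R(\pi)\big],\qquad 
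\mathcal M_n^+(P)=\inf_{\hat T}\sup_{\pi}\Big[\mathbb ER(\hat T)-\inf_{T\in\mathcal F}R(T)\Big].$$
The method $\hat T$ may know $P$ and may return any map into $\Delta^L$. Clearly $\mathcal M_n\le\mathcal M_n^+$. If $\hat T$ is injective, the first bracket is its expected $\mathrm{ECE}^2$. The second is then the calibration gain it loses against the best member of $\mathcal F$.

## 3. Limits on Data-Efficiency

### 3.1. The Top-Two Packing Functional

Let $z_{(1)}\ge z_{(2)}$ be the two largest entries of $z$, and call $I(z)=[z_{(2)},z_{(1)}]$ its *margin interval*. For a measure $\mu$ on $\Delta^L$ and an interval $J$, write $\mu[J]=\mu\{z:I(z)\subseteq J\}$. Put $\varphi(x)=\min\{x,x^{1/3}\}$.

**Definition 3.1.** For real $n>0$,
$$\Phi_n(P)=\sup_{\mathcal J}\sum_{J\in\mathcal J}\min\big\{P[J],\,P[J]^{1/3}n^{-2/3}\big\}=\frac1n\sup_{\mathcal J}\sum_{J\in\mathcal J}\varphi(nP[J]),$$
where $\mathcal J$ ranges over finite families of disjoint intervals in $[0,1]$.

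To interpret this, suppose that $g$ makes a huge jump at each end of $J$. If the top entry of $z$ is in $J$ and the runner-up is below $J$, the label is nearly deterministic. If the top entry is above $J$, the entries in $J$ have negligible weight. So only about $nP[J]$ samples carry information on the shape of $g$ inside $J$. Each interval poses a separate isotonic problem, and $\Phi_n$ adds up their costs.

### 3.2. A Lower Bound for Each Distribution

Call $P$ *regular* if $Z_{(1)}$ has no atoms and $Z_{(1)}>Z_{(2)}$ almost surely. Every distribution with a density on the simplex is regular.

**Theorem 3.2 (Lower bound).** *For every $L\ge2$, $n\ge1$ and regular $P$,*
$$\mathcal M_n(P)\ge c\,\lambda^{-1/3}\,\Phi_n(P).$$

*Proof.* See Appendix B.

By Proposition 2.2, this also bounds the worst-case $\mathrm{ECE}^2$ of the pooled isotonic method (IRM) of Zhang et al. (2020). The same holds for any composition of ensembles of maps in $\mathcal F$, however it is fitted.

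## 4. Reaching the Limit by Ensemble

### 4.1. The Pair Ensemble

Let $\mathcal F_0\subset\mathcal F$ be the countable subfamily in which $g$ is positive and piecewise linear, with rational knots and values. Let $\hat R$ be the empirical risk.

**Step 1 (Joint fit).** Choose $A,B\in\mathcal F_0$ that minimize, to within $1/n$,
$$Q(A,B)=\frac{\hat R(A)+\hat R(B)}2-\frac1{8n}\sum_{i=1}^n\|A(Z^i)-B(Z^i)\|^2 .$$

**Step 2 (Average).** Return $\hat T=(A+B)/2$.

The output is injective and preserves accuracy. The rule is a two-atom form of $Q$-aggregation (Lecué & Rigollet, 2014), related to the star estimator (Audibert, 2007) and the midpoint estimator (Kanade et al., 2024). We analyze it with the offset argument of Liang et al. (2015). The new ingredient is a covering bound for $\mathcal F$ on an arbitrary set of predictions (Lemma C.2).

**Theorem 4.1 (Upper bound).** *For every $L\ge2$, $n\ge1$ and every law of $(Z,Y)$, the pair ensemble satisfies*
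$$\mathbb ER(\hat T)-\inf_{T\in\mathcal F}R(T)\le C\,\Phi_{n/\lambda}(P)\le C\,\lambda^{2/3}\,\Phi_n(P).$$

*Proof.* See Appendix C.

Thus, for fixed $L$, we have $\mathcal M_n(P)\asymp\mathcal M_n^+(P)\asymp\Phi_n(P)$ uniformly over $n$ and regular $P$. Neither misspecification nor ignorance of $P$ changes the rate. The guarantee is statistical: we do not claim that Step 1 can be solved in polynomial time.

### 4.2. One Component Is Not Enough

Zhang et al. (2020) introduced model ensembles to gain expressive power. They can also be needed just to compete with the best single map. The cause is non-convexity, a mechanism known from Lee et al. (1998) and Mendelson (2008).

**Proposition 4.2.** *There is a distribution $P$ on three points of $\Delta^3$ with $\Phi_n(P)=n^{-2/3}$ such that every method with values in $\mathcal F$ satisfies*
$$\sup_\pi\Big[\mathbb ER(\hat T)-\inf_{\mathcal F}R\Big]\ge c\,n^{-1/2}.$$

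*Proof.* See Appendix D.

## 5. Examples

### 5.1. Dependence on the Sample Size

**Corollary 5.1.** *Fix $L$.*

1. *If $P$ is regular and $Z_{(1)}\ge1/2$ almost surely, then $\mathcal M_n(P)\asymp\mathcal M_n^+(P)\asymp n^{-2/3}$. This covers every regular binary problem.*
2. *Let $L\ge3$, and let $P$ have a bounded density that is positive and continuous inside $\Delta^L$. Then $\mathcal M_n(P)\asymp\mathcal M_n^+(P)\asymp n^{-1/2}$, with constants depending on $P$.*
3. *Let $L\ge3$ and $\delta_n\to0$. There is a $P$ with a density such that $\mathcal M_n(P)\ge\delta_n$ for all large $n$.*

*Proof.* See Appendix E.

For instance, if three-class predictions are uniform on the simplex, excess risk $\varepsilon^2$ requires order $\varepsilon^{-4}$ samples. With two classes, order $\varepsilon^{-3}$ suffices.

### 5.2. Dependence on the Number of Classes

**Theorem 5.2 (Both exponents are sharp).** *Let $L\ge2$.*

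1. *There is a regular $P$ with $\mathcal M_n(P)\ge c\,\lambda^{2/3}\Phi_n(P)$ for all $n\ge\lambda$.*
2. *For each $n\ge n_0(L)$ there is a regular $P$ with $\mathcal M_n^+(P)\le C\,\lambda^{-1/3}\Phi_n(P)$.*

*Proof.* See Appendix F.

These results agree with the advantage of pooling over one-versus-all fitting that Zhang et al. (2020) observed, since many classes cost only a power of $\log L$ beyond $\Phi_n$. The expensive predictions are close contests between the top two classes, when they occur at many different confidence levels.

## 6. Conclusion

For regular prediction distributions and squared loss, the top two probabilities determine the data-efficiency of normalized isotonic calibration, up to sharp powers of $\log L$. Sharing one function across classes does not in general give a one-dimensional rate. An ensemble of two maps reaches the minimax rate for each fixed $L$ while preserving accuracy. We leave open whether an efficient algorithm does so, and what the corresponding rates are for $\mathrm{ECE}^1$ and log loss.

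---

## A. Proof of Proposition 2.2: Calibration Error and Excess Risk

An injective Borel map has a Borel inverse on its range, so $\mathbb E[Y\mid T(Z)]=\pi(Z)$. Hence $\mathrm{ECE}^2(T)=\mathbb E\|T(Z)-\pi(Z)\|^2=R(T)-R(\pi)$.

Given $z\ne z'$, let $S=\{l:z'_l>z_l\}$. Passing from $z$ to $z'$ strictly increases $\sum_{l\in S}g(z_l)$ and strictly decreases $\sum_{l\notin S}g(z_l)$. So every $T_g$, and hence every convex combination, gives $S$ strictly more probability at $z'$. Convex combinations are therefore injective, and they clearly preserve order. Both properties pass to compositions. ∎

## B. Proof of Theorem 3.2: The Lower Bound

**Tools.** In any norm, nonzero vectors satisfy
$$\Big\|\frac w{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w\|}.\tag{1}$$
Let $H^2(p,p')=\sum_l(\sqrt{p_l}-\sqrt{p'_l})^2$. Suppose $p'$ is obtained from $p$ by multiplying classes of total probability $\omega$ by $e^\eta$, with $0<\eta\le1$, and normalizing. Applying (1) to square roots gives
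$$H^2(p,p')\le4(e^{\eta/2}-1)^2\omega\le4\eta^2\omega.\tag{2}$$

We use the following form of Assouad's lemma.

**Lemma B.1.** *Let $\pi_\sigma$, indexed by finitely many bits $\sigma_r$, be pointwise limits of sequences in $\mathcal F$. Let $S_r\subseteq\Delta^L$ be disjoint. Suppose that whenever $\sigma,\sigma'$ differ only in bit $r$,*
$$\int H^2(\pi_\sigma,\pi_{\sigma'})\,dP\le\frac1n,\qquad\int_{S_r}\|\pi_\sigma-\pi_{\sigma'}\|^2\,dP\ge d_r .$$
*Then $\mathcal M_n(P)\ge\sum_rd_r/32$.*

*Proof.* Pointwise convergence of $\pi$ implies convergence of the sample law in total variation, and of the loss uniformly over $\hat T$. So the supremum in $\mathcal M_n$ may include the $\pi_\sigma$.

Neighbouring sample laws have Hellinger affinity at least $(1-\frac1{2n})^n\ge\frac12$, so the minimum of their densities has integral at least $\frac18$. For any output, the two squared errors on $S_r$ sum to at least $d_r/2$. Their average expectation is thus at least $d_r/32$. Average over $\sigma$ and sum over $r$. ∎

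**Block maps.** Partition $[0,1]$ into finitely many intervals $J$, each with a bounded nondecreasing function $h_J$. When $z_{(1)}\in J$, define
$$\pi_l(z)\propto e^{h_J(z_l)}\,\mathbf 1\{z_l\in J\}.$$
This is the limit of $T_g$ as $K\to\infty$, where $\ln g(t)=Ka+h_J(t)+t/K$ on the $a$-th interval $J$. Changing $h_J$ affects $\pi(z)$ only when $I(z)\subseteq J$.

Fix a disjoint family $\mathcal J$, and write $N_J=nP[J]$. We will construct bits with $\sum d_r\ge c\lambda^{-1/3}n^{-1}\sum_J\varphi(N_J)$. Unused parts of $[0,1]$ get $h=0$.

**Step 1 (Refining the family).** Suppose $N_J>4$. Since $Z_{(1)}$ is atomless, there is an $x$ such that $J^-=J\cap[0,x]$ has $P[J^-]=P[J]/2$. Put
$$J^+=J\setminus J^-,\qquad S_J=\{z:I(z)\subseteq J,\ z_{(2)}\le x<z_{(1)}\}.$$
Then $P(S_J)+P[J^+]=P[J]/2$. If $P(S_J)<P[J]/4$, replace $J$ by $J^-$ and $J^+$. This does not decrease $\sum\varphi(N_J)$, because $2^{-1/3}+4^{-1/3}>1$. Each replacement at least halves the mass, so the process ends. We may therefore assume $P(S_J)\ge P[J]/4$ whenever $N_J>4$.

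**Step 2 (Light intervals, $N_J\le4\lambda$).** Shorten $J$ from the right until its mass is $p=\min\{N_J,\frac12\}/n$. Use one bit, which selects either $h_J=0$ or $h_J(t)=Kt$.

On $\{I\subseteq J\}$, the first choice gives the top class probability at most $1/2$. Since there are no ties, for large $K$ the second gives it at least $3/4$ on half of this event. So we may take $d=p/32$, and the Hellinger integral is at most $2p\le1/n$. Finally, $\min\{N,\frac12\}\ge c\lambda^{-1/3}\varphi(N)$ for $N\le4\lambda$.

**Step 3 (Heavy intervals, $N_J>4\lambda$).** Let $\eta=(\lambda/N_J)^{1/3}<1$ and $m=\lceil8\lambda/\eta\rceil$. Cut $J^+$ into consecutive intervals $W_1,\dots,W_m$ so that the sets $S_r=S_J\cap\{z_{(1)}\in W_r\}$ have equal probability. For an integer offset $o$, chosen below, set
$$h_J=0\ \text{ on }J^-,\qquad h_J=\eta\,(r+o+\sigma_r)_+\ \text{ on }W_r .$$
This function is nondecreasing for all choices of bits.

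*Information.* Let $k_r(z)$ be the number of entries of $z$ in $W_r$, and put
$$b_r=\int_{\{I\subseteq J,\ z_{(1)}>x\}}\frac{k_r(z)e^{\eta r}}{\sum_{r'}k_{r'}(z)e^{\eta r'}}\,dP .$$
These numbers do not depend on $o$, and they sum to at most $P[J]$. Call $r$ *good* if $b_r\le2P[J]/m$. At least half of the indices are good.

We use only the bits with $r$ good and $r+o\ge0$, and set the others to zero. When such a bit is zero, the probability of the classes with entries in $W_r$ is at most the integrand above, whatever the other bits are. By (2), flipping it has Hellinger integral at most
$$4\eta^2b_r\le8\eta^2P[J]/m\le\eta^3P[J]/\lambda=1/n .$$

*Separation.* Let $z\in S_r$, and let $k(z)\in[1,L-1]$ count its entries in $J^-$. The top class has log-odds $h_J(z_{(1)})-\ln k(z)$. Call $z$ *sensitive* if
$$0\le\eta(r+o)-\ln k(z)\le1 .$$
Each $z\in S_J$ is sensitive for at least $1/(2\eta)$ integers $o$, all in $[-m,m)$. This is a fraction at least $1/(4m\eta)\ge1/(36\lambda)$ of those integers. The good sets $S_r$ have total probability at least $P[J]/8$. So for some $o$, their sensitive points have probability at least $P[J]/(288\lambda)$.

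Fix this $o$. At a sensitive point we have $r+o\ge0$, and flipping $\sigma_r$ moves the log-odds by $\eta$ inside $[0,2]$. This moves the top probability by at least $\eta/10$. Hence the bits of $J$ satisfy
$$\sum_rd_r\ge c\,\eta^2P[J]/\lambda=c\,\lambda^{-1/3}N_J^{1/3}/n .$$

Apply Lemma B.1 to the bits of all intervals together, and take the supremum over $\mathcal J$. ∎

## C. Proof of Theorem 4.1: The Upper Bound

Put $\psi(x)=\lambda\varphi(x/\lambda)$ and $D(\mu)=\sup_{\mathcal J}\sum_J\psi(\mu[J])$. Then $D(nP)=n\Phi_{n/\lambda}(P)$, and $D(\mu)\ge1$ when $\mu$ has mass at least one. Both $\varphi$ and $\psi$ are increasing, concave, subadditive and 1-Lipschitz. Also $\psi(tx)\le t^{1/3}\psi(x)$ for $0\le t\le1$.

An *array* $a$ has rows $a_1,\dots,a_n$ in the unit ball of $\mathbb R^L$. We use the norms $|a|_1=\sum_i\|a_i\|$ and $|a|_2=(\sum_i\|a_i\|^2)^{1/2}$. A set of arrays has *complexity at most $\Gamma$* if all its members lie within $|\cdot|_1$-distance $\Gamma$ of a set of arrays $\mathcal A$ whose $|\cdot|_2$ covering numbers satisfy
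$$\ln N(\mathcal A,r)\le\Gamma+\Gamma^{3/2}/r\qquad\text{for all }r>0.$$
Two rules follow from the definition. Taking a union of $K$ such sets adds at most $\ln K$ to $\Gamma$. Complexities add over disjoint groups of rows, as one sees by dividing $r^2$ among the groups in proportion to their complexities.

We use two published facts (van der Vaart & Wellner, 1996, Theorem 2.7.5 and Corollary 2.2.8).

- **(M)** Let $\nu$ be a measure of mass $W$ on the line. The nondecreasing functions into a fixed interval of length $B$ have $L^2(\nu)$ entropy at most $CB\sqrt W/r$ at radius $r$. So their image under a $C$-Lipschitz map into arrays has complexity at most $C(B^2W)^{1/3}$.
- **(D)** A separable process with sub-Gaussian increments for a metric $d$ satisfies $\mathbb E\sup_{d(w,w')\le\delta}|X_w-X_{w'}|\le C\int_0^\delta\sqrt{\ln N(r)}\,dr$.

### C.1. Decomposition into Stars

A *star* is a set of predictions whose margin intervals share a point, called its centre.

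**Lemma C.1.** *Let $\mu$ be a finite measure and $D=D(\mu)$. Then $\Delta^L$ splits into a remainder of mass at most $D$ and finitely many stars. Each star has a level $j\ge0$ and mass at most $\lambda2^{j+1}$, and*
$$\sum_{\text{stars}}\lambda(j+1)^2\le CD.\tag{3}$$

*Proof.* For $\theta=\lambda2^j$, start from $x_0=-1$ and set $x_r=\inf\{t:\mu[(x_{r-1},t]]>\theta\}$ for as long as this set is nonempty. Continuity of measure gives
$$\mu[(x_{r-1},x_r]]\ge\theta\ge\mu[(x_{r-1},x_r)].$$
So $X_j=\{x_1,x_2,\dots\}$ has at most $D/\psi(\theta)=D/(\lambda2^{j/3})$ points, and every gap $J$ of $X_j$ has $\mu[J]\le\lambda2^j$. The set $X_j$ is empty for large $j$.

Put $z$ in the remainder if $I(z)$ meets no $X_j$. Such intervals lie in gaps of $X_0$, where $\psi(\mu[J])=\mu[J]$, so their total mass is at most $D$.

Otherwise take the largest $j$ for which $I(z)$ meets $X_j$. Assign $z$ to the level-$j$ star centred at the leftmost point of $I(z)\cap X_j$. All intervals of this star lie in one gap of $X_{j+1}$, which bounds its mass. Finally, (3) holds because $\sum_j(j+1)^22^{-j/3}<\infty$. ∎

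### C.2. The Covering Bound

**Lemma C.2.** *Let $\hat\mu$ be the counting measure of any $z^1,\dots,z^n\in\Delta^L$. The arrays $(T_g(z^i))_i$, with $g$ positive and nondecreasing, have complexity at most $CD(\hat\mu)$.*

*Proof.* Write $D=D(\hat\mu)$, and sort each $z^i$ in decreasing order. Factor $g=2^uf$ with $u=\lfloor\log_2g\rfloor$. Then $f$ takes values in $[1,2]$ and is nondecreasing on each level set of $u$. Put $p_i=T_{2^u}(z^i)$. We first encode $p$ and then cover $f$.

**Step 1 (Encoding the integer part).** We construct at most $e^{CD}$ pairs $(G,q)$, where $G\subseteq\{1,\dots,n\}$ and $(q_i)_{i\in G}$ are probability vectors. For each $g$, one of these pairs will satisfy
$$\sum_{i\notin G}\|T_g(z^i)\|+\sum_{i\in G}\|p_i-q_i\|_{\ell_1}\le CD.\tag{4}$$

Apply Lemma C.1 to $\hat\mu$, and leave the remainder out of $G$. Consider a star of level $j$ with centre $x$. Put $s=2^{j+1}$ and $K=\lceil\lambda\rceil+j+1$. The star has $N\le\lambda s$ rows, and $L2^{-K}\le1/s$.

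Let $a_i=u(z^i_1)-u(x)\ge0$ and $U_k=\{t:u(t)\ge u(x)-k\}$. For $l\ge2$ we have $z^i_l\le x$, so
$$\rho_{il}:=2^{u(z_l^i)-u(z_1^i)}=2^{-a_i}\sum_{k\ge0}2^{-k-1}\mathbf 1\{z^i_l\in U_k\}.$$
Replace $2^{-a_i}$ by $b_i=2^{-a_i}\mathbf 1\{a_i<K\}$, and keep only the layers $k<K$. This lowers each $\rho_{il}$ by at most $2^{-K}$. Since $\min\{a_i,K\}$ is nondecreasing in $z^i_1$, the vector $(b_i)$ has at most $\binom{N+K}K$ possible values.

We approximate the layers in turn. Start from $\tilde\rho=0$, and use the potential
$$\Pi=\sum_i\min\Big\{s^2+1,\ \sum_{l\ge2}\tilde\rho_{il}\Big\}.$$
At stage $k$, consider the upper sets $V$ of the finite set of entries in the star. Let $\mathrm{inc}(V)$ be the increase in $\Pi$ caused by adding $b_i2^{-k-1}\mathbf 1\{z^i_l\in V\}$ to every $\tilde\rho_{il}$. Record the integer $m_k=\lfloor\mathrm{inc}(U_k)\rfloor$. Then perform the addition for the smallest upper set $V_k$ with $\mathrm{inc}(V_k)\ge m_k$. By construction,
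$$V_k\subseteq U_k,\qquad\mathrm{inc}(U_k)-\mathrm{inc}(V_k)<1 .$$

The final $\tilde\rho\le\rho$ is determined by $(b_i)$ and $(m_k)$, and $\sum_km_k\le N(s^2+1)\le2Ks^3$. The logarithm of the number of outcomes is therefore at most
$$\ln\binom{N+K}K+\ln\binom{2Ks^3+K}K\le CK\ln s\le C\lambda(j+1)^2.$$
Put $i$ in $G$ if $\sum_{l\ge2}\tilde\rho_{il}\le s^2$, and let $q_i$ be the normalization of $(1,\tilde\rho_{i2},\dots,\tilde\rho_{iL})$.

If $i\notin G$, then $\sum_{l\ge2}\rho_{il}>s^2$, so the largest entry of $T_g(z^i)$ is at most $2/s^2$. Hence $\|T_g(z^i)\|\le\sqrt2/s$, and these rows contribute at most $\sqrt2\lambda$ to (4).

If $i\in G$, let $d_{ik}$ be the weight that row $i$ loses by using $V_k$ in place of $U_k$. This row always stays at least one unit below the cap in $\Pi$. It therefore contributes at least $\min\{1,d_{ik}\}$ to $\mathrm{inc}(U_k)-\mathrm{inc}(V_k)$. Summing over $k$ gives
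$$\sum_{i\in G}\min\{1,\|\rho_i-\tilde\rho_i\|_{\ell_1}\}\le K+NL2^{-K}\le K+\lambda .$$
By (1), these rows contribute at most $2(K+\lambda)$ to (4). Summing the errors and the log-counts over the stars with (3) completes Step 1.

**Step 2 (Masses of the level sets).** For the pair $(G,q)$ assigned to $g$, define a measure on $[0,1]$ by
$$\nu=\sum_{i\in G}\sum_{l\ge2}q_{il}\,(\delta_{z^i_1}+\delta_{z^i_l}).$$
We claim that $w_k=\nu\{u=k\}$ satisfies
$$\sum_k\varphi(w_k)\le CD.\tag{5}$$
By (4) and the Lipschitz property of $\varphi$, it suffices to prove this with $p$ in place of $q$.

Let $\Lambda=\lceil\lambda\rceil$ and $B_b=\{t:\lfloor u(t)/\Lambda\rfloor=b\}$. For $d\ge0$, let $\nu_{b,d}$ collect the terms with $z^i_1\in B_b$ and $z^i_l\in B_{b-d}$. Any row involved has its margin interval inside the interval $J_{b,d}=B_{b-d}\cup\dots\cup B_b$. The relevant $p_{il}$ in that row sum to at most $\min\{1,L2^{-(d-1)\Lambda}\}\le2^{2-d}$.

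So $\nu_{b,d}$ has mass at most $2^{3-d}\hat\mu[J_{b,d}]$, carried by at most $2\Lambda\le4\lambda$ level sets. By concavity,
$$\sum_k\varphi(\nu_{b,d}\{u=k\})\le4\psi\big(2^{1-d}\hat\mu[J_{b,d}]\big)\le8\cdot2^{-d/3}\psi(\hat\mu[J_{b,d}]).$$
For fixed $d$, the intervals $J_{b,d}$ form $d+1$ disjoint families. Subadditivity now bounds the sum in (5) by $\sum_d8(d+1)2^{-d/3}D\le CD$.

**Step 3 (Covering the fractional part).** Fix $(G,q)$. Let $\Theta(f)$ be the array whose row $i\in G$ is the normalization of $(q_{il}f(z^i_l))_l$, and whose other rows are zero. The same formula with $p_i$ in place of $q_i$ gives $T_g(z^i)$. So by (1) and (4), the array of $T_g$ is within $|\cdot|_1$-distance $CD$ of $\Theta(f)$.

Dividing the weights of row $i$ by $f(z^i_1)$ and using (1), we get, for $f,f'$ with values in $[1,2]$,
$$\|\Theta(f)_i-\Theta(f')_i\|\le8\sum_{l\ge2}q_{il}\big(|f-f'|(z_1^i)+|f-f'|(z^i_l)\big).$$
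Thus $\Theta$ is $C$-Lipschitz from $L^1(\nu)$ to $|\cdot|_1$. By Cauchy–Schwarz, it is also $C$-Lipschitz from $L^2(\nu)$ to $|\cdot|_2$.

Lay out the atoms of $\nu$ in increasing order as consecutive segments of $[0,W)$, with lengths equal to their masses. Then $f$ becomes a step function on $[0,W)$. Extend $\Theta$ to all measurable functions into $[1,2]$ by first averaging over each segment. This preserves both Lipschitz bounds.

The level sets of $u$ are now intervals of lengths $w_k$. Shrink each to its largest subinterval with integer endpoints, possibly empty, and set $f=1$ on the rest of $[0,\lceil W\rceil)$. By (5), the change in $L^1$ is at most $\sum_k\min\{w_k,2\}\le CD$.

The retained subintervals and the leftover unit intervals partition $[0,\lceil W\rceil)$. The new function is nondecreasing on each part, and the integer lengths $\ell_1,\ell_2,\dots$ of the parts satisfy $\sum_t\ell_t^{1/3}\le CD$. To count such sequences, choose $\kappa$ with $\sum_{\ell\ge1}e^{-\kappa\ell^{1/3}}\le\frac12$. Their number is then at most $e^{\kappa CD}\sum_{m\ge0}2^{-m}$.

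For each sequence, apply (M) on each part, dividing $r^2$ in proportion to $\ell_t^{1/3}$. This gives entropy at most $CD^{3/2}/r$. Let $\mathcal A$ be the union of the images under $\Theta$ of these function classes, over all sequences and all pairs $(G,q)$. It has the required properties. ∎

### C.3. From the Sample to the Population

**Lemma C.3.** *If $\hat\mu$ is the counting measure of $n$ independent draws from $P$, then $\mathbb ED(\hat\mu)\le CD(nP)$.*

*Proof.* Apply Lemma C.1 to $\mu=nP$. Fix a star $S$ of level $j$, and put $m=\lambda2^{j+1}$. For each integer $0\le r\le\lceil m\rceil$, let $U_r$ be the largest upper half-line with $\mu(S\cap\{z_{(2)}\in U_r\})\le r$. Let $V_r$ be the largest lower half-line with $\mu(S\cap\{z_{(1)}\in V_r\})\le r$. Half-lines may be open, closed or the whole line.

Each set $S\cap\{I\subseteq J\}$ is contained in a set $B=S\cap\{z_{(2)}\in U_r,\ z_{(1)}\in V_{r'}\}$ whose $\mu$-mass is larger by at most 2. There are at most $(m+2)^2$ such sets. The binomial moment generating function gives $\mathbb Ee^{\hat\mu(B)-2\mu(B)}\le1$. Therefore
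$$X_S=4+\max_B\big(\hat\mu(B)-2\mu(B)\big)_+$$
has mean at most $4+\ln(1+(m+2)^2)\le C\lambda(j+1)$. For every $J$,
$$\hat\mu(S\cap\{I\subseteq J\})\le2\mu(S\cap\{I\subseteq J\})+X_S\,\mathbf 1\{J\text{ contains the centre of }S\}.$$
A centre lies in at most one member of a disjoint family. Hence
$$D(\hat\mu)\le2D(\mu)+\hat\mu(\text{remainder})+\sum_SX_S .$$
Take expectations and use (3). ∎

### C.4. From Complexity to Risk

**Lemma C.4.** *Suppose the arrays of $\mathcal F_0$ on the sample have complexity at most $\Gamma=\Gamma(Z^1,\dots,Z^n)\ge1$. Then the pair ensemble satisfies $\mathbb ER(\hat T)-\inf_{\mathcal F}R\le C\,\mathbb E\Gamma/n$.*

*Proof.* Fix $T^*\in\mathcal F$. Write $\mathbb P$ and $\mathbb P_n$ for population and sample averages over $(z,y)$, and put
$$\xi=\Big\|\frac{A+B}2-y\Big\|^2-\|T^*-y\|^2,\qquad v=\|A-T^*\|^2+\|B-T^*\|^2,\qquad\chi=\xi+\frac v{16}.$$
On the sample, $T^*$ is a limit of members of $\mathcal F_0$. The fitted pair therefore satisfies $2Q(A,B)\le Q(A,T^*)+Q(B,T^*)+2/n$. By the parallelogram identity, this says $\mathbb P_n\xi+\mathbb P_nv/8\le2/n$. Hence
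$$\mathbb P\xi\le(\mathbb P-\mathbb P_n)\chi-\tfrac1{16}(\mathbb P+\mathbb P_n)v+\tfrac2n .$$
Symmetrization with independent signs $\epsilon_i$ gives
$$\mathbb ER(\hat T)-R(T^*)\le\frac2n\,\mathbb E\sup_{A,B\in\mathcal F_0}\sum_i\Big(\epsilon_i\chi_i-\frac{v_i}{16}\Big)+\frac2n .$$

Condition on the sample. The terms $\chi_i$ and $v_i$ are $C$-Lipschitz functions of the $i$-th rows of the two arrays, and $\chi_i^2\le Cv_i$. At a cost of $C\Gamma$, we may thus take the supremum over $w\in\mathcal A\times\mathcal A$.

Take a $\sqrt\Gamma$-net of $\mathcal A\times\mathcal A$ of size at most $e^{C\Gamma}$, and let $w'$ be a net point nearest to $w$. By (D), the expected supremum of $\sum_i\epsilon_i(\chi_i(w)-\chi_i(w'))$ is at most
$$C\int_0^{\sqrt\Gamma}\sqrt{\Gamma+\Gamma^{3/2}/r}\,dr\le C\Gamma .$$
Also $\sum_iv_i(w)\ge\frac12\sum_iv_i(w')-\Gamma$. Finally, $\chi_i^2\le Cv_i$ implies that, for a small universal $t>0$,
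$$\mathbb E_\epsilon\exp\Big(t\sum_i\big(\epsilon_i\chi_i(w')-v_i(w')/32\big)\Big)\le1 .$$
So the expected maximum of the inner sum over the net is at most $C\Gamma$. Combine these bounds and take the infimum over $T^*$. ∎

Lemmas C.2–C.4 bound the excess risk by $CD(nP)/n=C\Phi_{n/\lambda}(P)$. The inequality $\Phi_{n/\lambda}\le\lambda^{2/3}\Phi_n$ holds term by term. This proves Theorem 4.1. ∎

## D. Proof of Proposition 4.2: Single Maps Are Slower

Give probabilities $\delta,\delta,1-2\delta$ to
$$z^1=(.5,.45,.05),\qquad z^2=(.45,.4,.15),\qquad z^3=(.5,.4,.1).$$
All three margin intervals contain $.45$, so $\Phi_n=n^{-2/3}$. Let $e=(1,0,0)$. For $\theta\in[0,\frac12]$, set
$$\pi_\theta(z^1)=(\theta,1-\theta,0),\qquad\pi_\theta(z^2)=(\tfrac12-\theta,\tfrac12+\theta,0),\qquad\pi_\theta(z^3)=e.$$
Let $\mathcal F_1$ contain the maps with $g(.5)/g(.45)\ge g(.45)/g(.4)$, and let $\mathcal F_2=\mathcal F\setminus\mathcal F_1$. Put
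$$m_i(\theta)=\delta^{-1}\inf_{T\in\mathcal F_i}\mathbb E\|T(Z)-\pi_\theta(Z)\|^2 .$$

As $\delta\to0$, an error of at most $3\delta$ forces $T(z^3)\to e$, and so $g(.5)/g(.4)\to\infty$. For $T\in\mathcal F_i$, this forces $T(z^i)\to e$. At $z^{3-i}$, the first entry of $T$ is at least the second, so the best possible value is $(\frac12,\frac12,0)$. These three values can be approached together: let $g$ be nearly flat except for a huge jump at $.3$ and another inside $I(z^i)$. Hence, uniformly in $\theta$,
$$m_1(\theta)\to2(1-\theta)^2+2\theta^2,\qquad m_2(\theta)\to1+4\theta^2,\qquad m_2(\theta)-m_1(\theta)\to4\theta-1 .$$

Each function $m_i(\theta)-4\theta^2$ is an infimum of affine functions, so it is concave. The one-sided derivatives therefore converge uniformly on $[\frac18,\frac38]$. Fix $\delta$ so small that $m_2-m_1$ has slope at least 3 there and a zero $\theta_0\in[\frac3{16},\frac5{16}]$.

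Take $\theta=\theta_0\pm\varepsilon$ with $\varepsilon=c/\sqrt n$. For small $c$, the two laws have Hellinger integral at most $1/n$. As in Lemma B.1, under one of them the method lands in the worse of $\mathcal F_1,\mathcal F_2$ with probability at least $1/16$. Its excess risk is then at least $3\delta\varepsilon$. ∎

## E. Proof of Corollary 5.1: Rates in the Sample Size

By Theorems 3.2 and 4.1, it suffices to estimate $\Phi_n$.

**Part 1.** Every margin interval contains $1/2$. So at most one member of a disjoint family has positive mass, and $\Phi_n=n^{-2/3}$.

**Part 2.** For $L\ge3$, the pair $(Z_{(2)},Z_{(1)})$ has a bounded density, so $P[J]\le a|J|^2$ for some $a$. Since $\varphi(x)\le\sqrt x$, we get $\Phi_n\le\sqrt{a/n}$. The same density is bounded below on $\{.4<s<t<.45\}$. Cutting $[.4,.45]$ into $\lceil\sqrt n\rceil$ equal intervals gives each a mass of order $1/n$, so $\Phi_n\gtrsim n^{-1/2}$.

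**Part 3.** Cut $[.4,.45]$ into $k$ equal intervals. Let $P_k$ be a distribution with a density such that $P_k[J]=1/k$ for each of them. The mixture $P=\sum_{i\ge1}2^{-i}P_{k_i}$ has $\Phi_n(P)\ge2^{-i}$ whenever $n\le k_i$. Choose $k_i$ increasing so fast that $\delta_n\le c\lambda^{-1/3}2^{-i-1}$ for all $n>k_i$, with $c$ from Theorem 3.2. ∎

## F. Proof of Theorem 5.2: Sharpness in the Number of Classes

**Part 1.** Let $\Lambda=\lfloor\lambda\rfloor$. Cut $(\frac12,1)$ into $\Lambda$ equal pieces, indexed by $j=0,\dots,\Lambda-1$, and draw $t$ uniformly from $(\frac12,1)$. If $t$ is in piece $j$, let $Z$ have first entry $t$, then $2^j$ entries $(1-t)2^{-j}$, then zeros. This $P$ is regular, and $\Phi_n=n^{-2/3}$.

Cut each piece into $m=\lceil(n/\Lambda)^{1/3}\rceil$ equal cells $r=0,\dots,m-1$, and put $\eta=1/(2m)$. Let $g(0)=0$, let $g=1$ on $(0,\frac12]$, and let $g=2^je^{\eta(r+\sigma_{jr})}$ on cell $(j,r)$. Since $e^{1/2}<2$, this function is nondecreasing, so $T_g$ is a pointwise limit of members of $\mathcal F$.

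The top class has log-odds $\eta(r+\sigma_{jr})\in[0,\frac12]$. By (2), one flip has Hellinger integral at most $4\eta^2/(\Lambda m)\le1/n$. It moves the top probability by at least $\eta/10$ on its cell. Lemma B.1 gives $\mathcal M_n\ge c\eta^2\ge c(\lambda/n)^{2/3}$.

**Part 2.** For $L<16$, the claim follows from Theorem 4.1. For $L\ge16$, put $\Lambda=\lfloor\lambda\rfloor-2\ge\lambda/4$ and $m=\lceil\sqrt n\rceil$. Take disjoint intervals $J_a=[x_a-\delta,x_a+\delta]\subseteq[2/L,3/L]$, for $a=1,\dots,m$, in increasing order.

Draw $a$ uniformly, and independently draw $s$ uniformly from $(0,1)$. Put $j=\lceil\Lambda s\rceil$ and $k=2^{\Lambda-j}$. Let $Z$ have first entry $x_a+\delta s$, then $k$ entries $x_a-\delta s$, with the remaining entries equal. Since $k+1\le L/4$, their common value lies in $(0,1/L]$. This $P$ is regular, and $\Phi_n\ge(m/n)^{2/3}$.

We bound the complexity of $\mathcal F_0$ on the sample. Let $N$ be the largest number of sample points sharing a pair $(a,j)$. Scale $g$ so that $g(1/L)=1$. Let $a^*$ be the first index with $g(x_a+\delta)>nL$, or $m+1$ if there is none. Fixing $a^*$ costs $\ln(m+1)$.

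*Rows with $a<a^*$.* Replacing $g$ by $\max\{g,1/(nL)\}$ moves each row by at most $2/n$. Each row is then a $C$-Lipschitz function of three values of $\ln g$, all in $[-\ln(nL),\ln(nL)]$. By (M), these rows have complexity at most $C(n\ln^2(nL))^{1/3}$.

*Rows with $a=a^*$.* Replacing them by zero costs at most $\Lambda N$.

*Rows with $a>a^*$.* Here $g>nL$ on $J_a$, so giving the small entries zero weight moves each row by at most $2/n$. The row becomes $(\tau,\frac{1-\tau}k,\dots,\frac{1-\tau}k,0,\dots,0)$, where
$$\frac\tau{1-\tau}=\frac{g(x_a+\delta s)}{k\,g(x_a-\delta s)} .$$
For fixed $a$, these odds increase with $s$, and they at least double whenever $j$ increases. Let $j_0$ be the first group in which they reach 1, or $\Lambda+1$ if there is none. In group $j$, the monotone function $\tau$ is confined to an interval of length at most $2^{1-|j-j_0|}$, determined by $j$ and $j_0$. Summing (M) over $j$, the rows with this $a$ have complexity at most $CN^{1/3}+\ln(\Lambda+1)$.

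Altogether we may take
$$\Gamma=C\Big(mN^{1/3}+m\ln(\Lambda+1)+\Lambda N+\big(n\ln^2(nL)\big)^{1/3}\Big).$$
For fixed $L$ and large $n$, a Chernoff bound gives $\mathbb EN\le2n/(m\Lambda)$. The last three terms then have mean $O_L(\sqrt n)$. The first has mean at most $m(2n/(m\Lambda))^{1/3}$, which is of order $\Lambda^{-1/3}n^{2/3}$. For $n\ge n_0(L)$, Lemma C.4 therefore yields
$$\mathcal M_n^+(P)\le C\Lambda^{-1/3}(m/n)^{2/3}\le C\lambda^{-1/3}\Phi_n(P).\qquad∎$$
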